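# Minimax Bias of Rational Likelihood Ratio Estimators for the Meixner Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The score of the Meixner distribution contains infinite series, and the truncated likelihood ratio estimators of Kawai have bias of order $n^{-2}$ with $n$ terms. We determine the smallest bias attainable when such a series is replaced by an arbitrary rational function of degree $n$ in the squared standardized variable. Over payoffs under an exponential envelope, the minimax bias equals $\rho^n$ up to a power of $n$, where $\rho\in(0,1)$ is given explicitly by complete elliptic integrals. An $n$-term sum with positive coefficients attains this rate. When the two tails of the envelope times the density decay at the same exponential rate, no rational weight of the corresponding degree has a better exponent. The upper bound extends to sensitivities of every order, and one additional random term removes the bias of the first-order estimators.

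*Keywords:* Digamma function; Greeks; likelihood ratio method; Meixner distribution; minimax bias; rational approximation.

*2020 Mathematics Subject Classification:* 65C05, 41A20, 60E07, 91G60.

## 1 Introduction

The likelihood ratio method writes the derivative of an expectation as the expectation of the payoff times a weight, the score. It needs no smoothness of the payoff, but the score must be evaluated at every sample. For the Meixner distribution, three of the four scores involve an infinite series. Kawai [7, Theorem 3.1] keeps $n$ terms, replaces the remainder by an integral, and bounds the resulting bias by $O(n^{-2})$. That result leaves open how small the bias can be with $n$ terms.

The series are values of the digamma function, so fast convergence alone is not the issue. Approximations with geometric accuracy go back at least to Spouge [13]. In the case $\delta=1/2$, one of the series reduces to the hyperbolic tangent, whose unweighted rational approximation is studied by Lin et al. [8] and Moussa [10]. The series are also Markov functions, for which Gonchar [4] found the optimal rate on a fixed interval and Beckermann, Bisch and Luce [1] give sharp a priori bounds. The bias, however, is an exponentially weighted error on the whole line. The relevant interval grows with $n$, and the bounds of [1] then give only $\exp(-cn/\ln n)$. We know of no earlier result that identifies the optimal rate for this weighted problem.

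In this paper, we determine that rate by matching upper and lower bounds. Suppose that the payoff envelope times the standardized density decays like $e^{-\kappa|y|}$ on its heavier side, up to a power of $|y|$. We show that the best rational replacement of degree $n$ for the series has worst-case bias $n^{O(1)}\rho(\kappa)^n$, where

$$
\rho(\kappa):=\exp\left[-2\pi\frac{\mathbf K(\sin\vartheta)}{\mathbf K(\cos\vartheta)}\right],\qquad \vartheta:=\frac{\pi\kappa}{2\kappa+4\pi},\tag{1.1}
$$

and $\mathbf K(u):=\int_0^{\pi/2}(1-u^2\sin^2\phi)^{-1/2}d\phi$. For bounded payoffs under a symmetric Meixner law, $\rho\approx1/136$. If both tails have the same rate $\kappa$, the exponent is optimal among all rational weights of the corresponding degree.

The framework of the proof is classical. We use the interpolation formula of Gonchar and López Lagomasino [4, 5], together with an equilibrium problem that has an external field, as in Gonchar and Rakhmanov [6], and a constraint reflecting the spacing of the poles, as in Rakhmanov [11] and Dragnev and Saff [3]. Beckermann and Gryson [2] use such constraints for Zolotarev problems on discrete sets. Our contribution is to solve the relevant equilibrium problem in closed form and to derive from it two-sided bias bounds with only polynomial loss.

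Section 2 collects notation and known facts. Section 3.1 contains the estimators and the main theorem, and Section 3.2 proves the approximation result behind it. Section 3.3 gives a computable bias bound and an exactly unbiased estimator. Section 4 evaluates the rate in examples.

## 2 Preliminaries

Fix $\theta=(\alpha,\beta,\delta,\mu)$ with $\alpha,\delta>0$, $|\beta|<\pi$ and $\mu\in\mathbb R$. Let $X$ have the Meixner density $f(x;\theta)=\alpha^{-1}\varphi(y)$, where $y=(x-\mu)/\alpha$ and

$$
\varphi(y)=\frac{(2\cos(\beta/2))^{2\delta}}{2\pi\Gamma(2\delta)}e^{\beta y}|\Gamma(\delta+iy)|^2\asymp(1+|y|)^{2\delta-1}e^{\beta y-\pi|y|}.\tag{2.1}
$$

The two-sided estimate follows from Stirling's formula and is locally uniform in $\theta$. We write $Y:=(X-\mu)/\alpha$ and $a_k:=k+\delta$.

The score for $\beta$ is $y-\delta\tan(\beta/2)$ and needs no approximation. For $p\in\{\alpha,\delta,\mu\}$, put

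$$
F_p(t):=\sum_{k=0}^\infty\frac{m_k}{t+a_k^2},\qquad m_k:=\begin{cases}1,&p=\alpha,\mu,\\ 1/a_k,&p=\delta.\end{cases}
$$

The digamma function satisfies $\psi(\delta+iy)=\psi(\delta)+y^2F_\delta(y^2)+iyF_\mu(y^2)$. Hence $\partial_p\ln f=W_p[F_p](y)$, where

$$
W_p[r](y):=\ell_p(y)+g_p(y)\,r(y^2)
$$

and $\ell_p$, $g_p$ are as follows.

| $p$ | $\ell_p(y)$ | $g_p(y)$ |
|---|---|---|
| $\alpha$ | $-(1+\beta y)/\alpha$ | $2y^2/\alpha$ |
| $\delta$ | $2\ln(2\cos(\beta/2))+2\psi(\delta)-2\psi(2\delta)$ | $2y^2$ |
| $\mu$ | $-\beta/\alpha$ | $2y/\alpha$ |

We drop the subscript from $F_p$ when no confusion can arise.

Since $\partial_\delta\psi(\delta+iy)=-i\partial_y\psi(\delta+iy)$, induction shows that for every multi-index $\mathbf d$, the weight $H_{\mathbf d}:=\partial_\theta^{\mathbf d}f/f$ is a polynomial in $y$, $F_\mu(y^2)$, $F_\delta(y^2)$ and their $y$-derivatives, with coefficients smooth in $\theta$. The functions $F_p(y^2)$ are analytic and bounded in the strip $|\operatorname{Im}y|\le\delta/2$. Their derivatives are therefore bounded on $\mathbb R$, and $H_{\mathbf d}$ grows at most polynomially, locally uniformly in $\theta$.

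Payoffs $\Phi$ are measurable and satisfy

$$
\mathbb E_\theta\big[|\Phi(X)|e^{\varepsilon|Y|}\big]<\infty\quad\text{for some }\varepsilon>0.\tag{2.2}
$$

By (2.1) and dominated convergence, $\partial_\theta^{\mathbf d}\mathbb E_\theta[\Phi(X)]=\mathbb E_\theta[\Phi(X)H_{\mathbf d}(Y)]$. Condition (2.2) is slightly stronger than the first-moment condition of [7]. The latter allows $\Phi(x)=1/((1+|x|^3)f(x;\theta))$, whose expectation is infinite at some parameters arbitrarily close to $\theta$.

We next recall rational interpolation of $F$. Given nodes $0<y_1<\dots<y_{2n}$, set

$$
\omega(t):=\prod_{j=1}^{2n}(t-y_j^2),
$$

and let $\tau$ be the positive measure with mass $m_k/\omega(-a_k^2)$ at $a_k^2$ for each $k\ge0$. It has infinite support and finite moments up to order $2n-1$. It therefore has an $n$-point Gauss rule, exact up to degree $2n-1$, with nodes $b_l>\delta^2$ and weights $\tau_l>0$. Define

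$$
r_n(t):=\sum_{l=1}^n\frac{\tau_l\,\omega(-b_l)}{t+b_l},\qquad Q(t):=\prod_{l=1}^n(t+b_l),\qquad I(t):=\int\frac{Q(-s)^2}{t+s}\,\tau(ds).\tag{2.3}
$$

The following lemma is known; see [4, 5] and [1, (2.3)–(2.4)]. We include its short proof.

**Lemma 2.1.** *For $t\in\mathbb C\setminus(-\infty,-\delta^2]$,*

$$
F(t)-r_n(t)=\frac{\omega(t)I(t)}{Q(t)^2}.\tag{2.4}
$$

*For $t\ge0$ and every real polynomial $\Pi$ of degree at most $n$ with $\Pi(t)\ne0$,*

$$
\frac{I(t)}{Q(t)^2}\le\frac1{\Pi(t)^2}\int\frac{\Pi(-s)^2}{t+s}\,\tau(ds).\tag{2.5}
$$

*Proof.* The function $[\omega(-s)-\omega(t)Q(-s)^2/Q(t)^2]/(t+s)$ is a polynomial in $s$ of degree at most $2n-1$. Applying the Gauss rule to it gives (2.4).

For (2.5), write $\Pi(-s)/\Pi(t)=Q(-s)/Q(t)+(t+s)u(s)$ with $\deg u\le n-1$. Square this identity and integrate against $\tau(ds)/(t+s)$. The cross term vanishes by the Gauss rule, and the last term is non-negative. $\square$

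In particular, $r_n$ interpolates $F$ at the points $y_j^2$. Its coefficients can be computed once, before the simulation, from $2n$ values of $\psi$.

## 3 Main Results

Throughout this section, $C$ denotes a positive constant that may change from line to line. It may depend on $\theta$, on the rates $\kappa$ and $\kappa_\pm$ introduced below, and on the order of differentiation, but on nothing else. As $n\ge2$, constant factors can be absorbed into $n^C$.

### 3.1 Estimation Formulas and Minimax Bias

For $\kappa>0$, let $\vartheta$ and $\rho=\rho(\kappa)$ be as in (1.1), and put

$$
\gamma:=-\ln\rho,\qquad\Lambda:=4+\frac{2\kappa}\pi=\frac\kappa\vartheta,\qquad R:=\frac{2\pi}{\Lambda\sin\vartheta\,\mathbf K(\cos\vartheta)},
$$

$$
\lambda(x):=\frac\Lambda\pi\operatorname{arsinh}\Big(\sin\vartheta\sqrt{R^2/x^2-1}\Big),\qquad0<x<R.
$$

We extend $\lambda$ by zero. Lemma 3.5 shows that its integral is $2$. Let $L_n(x):=\int_0^x\lambda(u/n)\,du$ for $0\le x\le nR$. From now on, $r_n$ is the function (2.3) for the nodes

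$$
y_j:=L_n^{-1}(j-\tfrac12),\qquad j=1,\dots,2n.\tag{3.1}
$$

Our estimator of $\partial_p\mathbb E_\theta[\Phi(X)]$ is $\Phi(X)W_p[r_n](Y)$. For a general weight $w$, denote the bias by

$$
B_p(\Phi,w):=\partial_p\mathbb E_\theta[\Phi(X)]-\mathbb E_\theta[\Phi(X)w(Y)].
$$

To formulate optimality, fix real numbers $\eta_+,\eta_-$ such that

$$
\kappa_+:=\pi-\beta-\eta_+>0,\qquad\kappa_-:=\pi+\beta-\eta_->0.
$$

Let $\mathcal P$ be the class of payoffs with $|\Phi(\mu+\alpha y)|\le e^{\eta_\pm|y|}$ for $\pm y>0$. All of them satisfy (2.2). Let $\mathcal R_n$ be the set of real rational functions whose numerator and denominator have degree at most $n$. Define

$$
\mathcal E_n:=\inf_{r\in\mathcal R_n}\sup_{\Phi\in\mathcal P}|B_p(\Phi,W_p[r])|,\qquad\mathcal E_n^*:=\inf_{w\in\mathcal R_{2n+2}}\sup_{\Phi\in\mathcal P}|B_p(\Phi,w)|,
$$

where $r$ has no poles in $[0,\infty)$ and $w$ has no real poles. Thus $\mathcal E_n$ allows any rational replacement of the series, while $\mathcal E_n^*$ also drops the form $W_p[r]$. Finally, write

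$$
M_n(y):=\min\{1,\rho(\kappa)^ne^{\kappa|y|}\}.
$$

**Theorem 3.1.** *Let $p\in\{\alpha,\delta,\mu\}$ and $n\ge2$.*

*(i) For every $\kappa>0$ and every $\Phi$ satisfying (2.2),*

$$
|B_p(\Phi,W_p[r_n])|\le n^C\,\mathbb E_\theta\big[|\Phi(X)|(1+Y^2)M_n(Y)\big].
$$

*(ii) With $\kappa=\min\{\kappa_+,\kappa_-\}$,*

$$
n^{-C}\rho(\kappa)^n\le\mathcal E_n\le\sup_{\Phi\in\mathcal P}|B_p(\Phi,W_p[r_n])|\le n^C\rho(\kappa)^n.
$$

*(iii) It holds that $n^{-C}\rho(\max\{\kappa_+,\kappa_-\})^n\le\mathcal E_n^*\le\mathcal E_n$. In particular, if $\kappa_+=\kappa_-=\kappa$, then $(\mathcal E_n^*)^{1/n}\to\rho(\kappa)$.*

The rate depends on neither $p$ nor $\delta$. The theorem rests on the following result, proved in Section 3.2.

**Proposition 3.2.** *Let $\kappa>0$.*

*(a) For each integer $d\ge0$, all $n\ge2$ and all $y\in\mathbb R$,*

$$
\Big|\frac{d^d}{dy^d}\big(F(y^2)-r_n(y^2)\big)\Big|\le n^CM_n(y).
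$$

*(b) For all sufficiently large $n$ and every $v\in\mathcal R_{2n-2}$,*

$$
\int_{n^{-2}\le|y|\le nR}|F(y^2)-v(y)|\,e^{-\kappa|y|}\,dy\ge n^{-C}\rho(\kappa)^n.
$$

*Proof of Theorem 3.1.* We have $B_p(\Phi,w)=\mathbb E_\theta[\Phi(X)(W_p[F]-w)(Y)]$ and $|g_p(y)|\le C(1+y^2)$. Hence (i) follows from Proposition 3.2 (a) with $d=0$.

Taking $\Phi$ equal to the envelope times the sign of $W_p[F]-w$, and using (2.1), we get

$$
\sup_{\Phi\in\mathcal P}|B_p(\Phi,w)|\asymp\sum_\pm\int_{\pm y>0}|W_p[F](y)-w(y)|\,(1+|y|)^{2\delta-1}e^{-\kappa_\pm|y|}\,dy,\tag{3.2}
$$

with constants independent of $w$. For $w=W_p[r_n]$ and $\kappa=\min\{\kappa_+,\kappa_-\}$, the right-hand side is at most

$$
n^C\int_0^\infty(1+y)^{2\delta+1}\min\{e^{-\kappa y},\rho^n\}\,dy.
$$

Splitting this integral at $y=\gamma n/\kappa$ gives the upper bound in (ii).

Both $\mathcal E_n$ and $\mathcal E_n^*$ are non-increasing, so it suffices to prove the lower bounds for large $n$. On the domains of integration in Proposition 3.2 (b) with index $n+1$ or $n+3$, we have $|g_p(y)|(1+|y|)^{2\delta-1}\ge n^{-C}$.

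If $w=W_p[r]$ with $r\in\mathcal R_n$, then $|W_p[F]-w|=|g_p(y)|\,|F(y^2)-r(y^2)|$ is even in $y$. Keep in (3.2) only the half-line with the smaller rate, and apply (b) with index $n+1$ to $v(y)=r(y^2)$. This proves (ii).

For general $w\in\mathcal R_{2n+2}$, apply (b) with index $n+3$ and rate $\max\{\kappa_+,\kappa_-\}$ to $v=(w-\ell_p)/g_p\in\mathcal R_{2n+4}$. This gives the lower bound in (iii). The inequality $\mathcal E_n^*\le\mathcal E_n$ holds because $W_p[r]\in\mathcal R_{2n+2}$ for $r\in\mathcal R_n$. $\square$

The upper bound extends to all orders. Let $H_{\mathbf d,n}$ be obtained from $H_{\mathbf d}$ by replacing $F_\mu(y^2)$, $F_\delta(y^2)$ and their $y$-derivatives by those of the corresponding $r_n(y^2)$. For fixed $\mathbf d$, it is evaluated in $O(n)$ arithmetic operations.

**Corollary 3.3.** *With $\kappa=\min\{\kappa_+,\kappa_-\}$, for every multi-index $\mathbf d$ and $n\ge2$,*

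$$
\sup_{\Phi\in\mathcal P}\big|\partial_\theta^{\mathbf d}\mathbb E_\theta[\Phi(X)]-\mathbb E_\theta[\Phi(X)H_{\mathbf d,n}(Y)]\big|\le n^C\rho(\kappa)^n.
$$

*Proof.* Each derivative of $F(y^2)$ is bounded. By Proposition 3.2 (a), the same derivative of $r_n(y^2)$ differs from it by at most $n^CM_n(y)\le n^C$. Replacing the factors of each monomial one at a time gives $|H_{\mathbf d}-H_{\mathbf d,n}|\le n^C(1+|y|)^CM_n(y)$. Now integrate as above. $\square$

In the exponential Meixner Lévy model of [7, Corollary 3.3], the terminal log-price has a Meixner law whose parameters depend smoothly on spot, volatility, maturity and interest rate. By the chain rule, the upper bounds apply to the Greeks of every order, provided that the payoff as a function of the log-price is a multiple of a member of $\mathcal P$.

**Remark 3.4.** The order $n^{-2}$ in [7] is exact for the estimators defined there. For instance, their bias for $\mu$ is $(2/\alpha)\mathbb E_\theta[\Phi(X)Y\Delta_n(Y)]$, where

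$$
\Delta_n(y)=\sum_{k\ge n}\frac1{a_k^2+y^2}-\int_n^\infty\frac{du}{(u+\delta)^2+y^2}.
$$

Here $0<n^2\Delta_n<1$, and $n^2\Delta_n\to1/2$ pointwise by the trapezoidal rule. So $n^2$ times the bias tends to $\mathbb E_\theta[\Phi(X)Y]/\alpha$.

Theorem 3.1 has three limitations. Its lower bounds concern rational weights, and do not cover weights with logarithmic or arctangent terms, such as those of [7]. The power of $n$ is not determined. When $\kappa_+\ne\kappa_-$, the exponent is determined for $\mathcal E_n$ but only bracketed for $\mathcal E_n^*$.

### 3.2 Weighted Rational Approximation of the Series

We now prove Proposition 3.2. The density $\lambda$ describes the interpolation nodes. A second density describes the poles, and it cannot exceed one because the $a_k$ have unit spacing. Put $A:=R\tan\vartheta$ and

$$
\nu(s):=\frac1{2\pi}\Big[\Lambda\arcsin\min\Big\{1,\ \sin\vartheta\sqrt{1+R^2/s^2}\Big\}-\kappa\Big],\qquad s>0.
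$$

Then $0<\nu\le1$, $\nu=1$ on $(0,A]$, and $\nu(s)=O(s^{-2})$ at infinity. Both $\lambda$ and $\nu$ are square integrable, so the potential

$$
V(z):=\int_0^R\ln|z^2-x^2|\,\lambda(x)\,dx-2\int_0^\infty\ln|z^2+s^2|\,\nu(s)\,ds
$$

is continuous on $\mathbb C$. It is symmetric about both axes.

**Lemma 3.5.** *It holds that $\int\lambda=2$ and $\int\nu=1$. Moreover, for real $x$ and $s$:*

*(i) $V(x)\le\min\{0,\kappa|x|-\gamma\}$, and $V(x)=\kappa|x|-\gamma$ if $|x|\le R$;*

*(ii) $V(is)\le0$, with equality if $|s|\ge A$.*

*Proof.* For $b>0$ and $0<u<1$, integration by parts and the substitution $x=b\cos\phi$ give

$$
\int_0^b\operatorname{arsinh}\Big(u\sqrt{b^2/x^2-1}\Big)dx=\int_0^b\frac{ub^2\,dx}{\sqrt{(b^2-x^2)((1-u^2)x^2+u^2b^2)}}=ub\,\mathbf K\big(\sqrt{1-u^2}\big).\tag{3.3}
$$

Hence $\int\lambda=(\Lambda/\pi)R\sin\vartheta\,\mathbf K(\cos\vartheta)=2$.

With principal branches, the function

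$$
G(t):=\kappa-\Lambda\arcsin\Big(\sin\vartheta\sqrt{1-R^2/t}\Big)
$$

is analytic off $(-\infty,R^2]$ and takes values in $(0,\kappa)$ on $(R^2,\infty)$. It is $O(1/|t|)$ at infinity and $O(\ln(1/|t|))$ at zero. Away from zero, it has continuous boundary values from the upper half-plane, namely

$$
G(x^2)=\kappa-i\pi\lambda(x)\quad(0<x<R),\qquad G(-s^2)=-2\pi\nu(s)-ih(s)\quad(s>0).
$$

Here $h(s):=\Lambda\operatorname{arsinh}(\cos\vartheta\sqrt{A^2/s^2-1})$ for $s<A$, and $h(s):=0$ otherwise.

Apply Cauchy's formula to $T(t):=G(t)/\sqrt t$ on the slit plane. This gives

$$
T(t)=\frac1\pi\int_{-\infty}^{R^2}\frac{\operatorname{Im}T(u+i0)}{u-t}\,du=2\int_0^R\frac{\lambda(x)}{t-x^2}\,dx-4\int_0^\infty\frac{\nu(s)}{t+s^2}\,ds.
$$

Since $tT(t)\to0$ as $t\to+\infty$, we obtain $\int\nu=1$. The same formula shows that

$$
(\partial_x-i\partial_y)V(z)=zT(z^2)=G(z^2)
$$

for $z=x+iy$ in the open first quadrant.

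Because $\int\lambda=2\int\nu$, dominated convergence gives $V(x)\to0$ as $x\to+\infty$. The gradient of $V$ is $O(|z|^{-2})$, so $V\to0$ at infinity in the whole closed quadrant.

On the imaginary axis, $\frac d{ds}V(is)=h(s)\ge0$, and this derivative vanishes for $s\ge A$. This proves (ii). By (3.3) and $A\cos\vartheta=R\sin\vartheta$,

$$
V(0)=-\int_0^Ah(s)\,ds=-\Lambda A\cos\vartheta\,\mathbf K(\sin\vartheta)=-\gamma.
$$

On the real axis, $V'=\kappa$ on $(0,R)$ and $0<V'<\kappa$ on $(R,\infty)$. Together with $V(0)=-\gamma$ and $V(+\infty)=0$, this proves (i). $\square$

We next discretize the two densities. For the rest of this subsection, $n$ is sufficiently large. This is enough for Proposition 3.2 (a), because for each fixed $n$ its left-hand side is bounded and $M_n\ge\rho^n$.

Allow the nodes to be arbitrary points

$$
y_j\in J_j:=L_n^{-1}\big([j-\tfrac34,j-\tfrac14]\big),\qquad j=1,\dots,2n,
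$$

which includes the choice (3.1). The $L^2$ norm of $\lambda(\cdot/n)$ is $O(\sqrt n)$. By the Cauchy–Schwarz inequality, an interval on which $L_n$ increases by at least $1/4$ has length at least $n^{-2}$. So the $J_j$ have length at least $n^{-2}$, are at least $n^{-2}$ apart, and lie in $[n^{-2},nR]$.

The function $N_n(s):=\int_0^s\nu(u/n)\,du$ is $1$-Lipschitz, increases strictly to $n$, and equals $s$ on $[0,nA]$. Put

$$
k_l:=\lfloor N_n^{-1}(l)\rfloor,\qquad s_l:=a_{k_l},\qquad l=0,\dots,n-1.
$$

The $k_l$ are distinct and include every integer in $[0,nA]$. Also $s_l\le Cn^2$, because $n-N_n(s)\le Cn^2/s$. With $\langle z\rangle:=\max\{|z|,n^{-4}\}$, define

$$
\Pi(t):=\prod_{l=0}^{n-1}(t+s_l^2),\qquad Z(z):=\frac{\prod_j\langle z-y_j\rangle\langle z+y_j\rangle}{\prod_l\langle z-is_l\rangle^2\langle z+is_l\rangle^2}.
$$

**Lemma 3.6.** *Uniformly in the choice of $y_j\in J_j$,*

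$$
Z(y)\le n^CM_n(y)\quad(y\in\mathbb R),\qquad Z(ia_k)\ge n^{-C}\quad(k\notin\{k_0,\dots,k_{n-1}\}),\tag{3.4}
$$

$$
Z(y_j)\ge n^{-C}\rho^ne^{\kappa y_j},\qquad Z(is_l)\le n^C.\tag{3.5}
$$

*Proof.* The counting function of the $y_j$ differs from $L_n$ by at most $1$, where $L_n=2n$ beyond $nR$. Since $|s_l-N_n^{-1}(l)|\le1+\delta$, the counting function of the $s_l$ differs from $N_n$ by at most $2+\delta$. All these points lie in $[0,n^3]$.

Let $|\zeta|\le n^4$. On $[0,n^3]$, the function $x\mapsto\ln\langle\zeta-x\rangle$ has at most two monotone pieces, so its size and total variation are $O(\ln n)$. Integration by parts gives

$$
\sum_j\ln\langle\zeta-y_j\rangle=\int_0^{n^3}\ln\langle\zeta-x\rangle\,\lambda(x/n)\,dx+O(\ln n),
$$

and likewise for the $s_l$ and $\nu$.

Replacing $\langle\zeta-x\rangle$ by $|\zeta-x|$ in these integrals costs $O(n^{1/2}n^{-2})$, by the Cauchy–Schwarz inequality. Extending the integral against $\nu$ to infinity costs $O(1)$, because $\nu(s/n)\le\min\{1,Cn^2/s^2\}$. Take $\zeta=\pm z$ for the $y_j$ and $\zeta=\pm iz$ for the $s_l$, and rescale by $n$. The terms in $n\ln n$ cancel since $\int\lambda=2\int\nu$, and we obtain

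$$
\ln Z(z)=nV(z/n)+O(\ln n),\qquad|z|\le n^4.
$$

For $|z|\ge n^4$, we have $Z(z)=\prod_j|1-y_j^2/z^2|\,\prod_l|1+s_l^2/z^2|^{-2}\in[1/2,2]$, and $M_n(z)=1$ if $z$ is real. All four claims now follow from Lemma 3.5, since $y_j\le nR$ and since $a_k>nA$ whenever $k$ is not one of the $k_l$. $\square$

*Proof of Proposition 3.2 (a).* If $k$ is one of the $k_l$, then $\Pi(-a_k^2)=0$. Otherwise $\Pi(-a_k^2)^2/\omega(-a_k^2)=1/Z(ia_k)\le n^C$ by (3.4). Hence (2.5) gives, for real $y$,

$$
\frac{I(y^2)}{Q(y^2)^2}\le\frac{n^CF(0)}{\Pi(y^2)^2}.\tag{3.6}
$$

Let $z\in\mathbb C$ with $|z-y|\le n^{-5}$. Then $|z\pm y_j|\le(1+1/n)\langle y\pm y_j\rangle$, and $|z^2+b|\ge(1-1/n)(y^2+b)$ for every $b\ge\delta^2$. By (2.4), (3.6) and (3.4),

$$
|F(z^2)-r_n(z^2)|\le C\,\frac{I(y^2)}{Q(y^2)^2}\prod_j\langle y-y_j\rangle\langle y+y_j\rangle\le n^CZ(y)\le n^CM_n(y).
$$

Cauchy's estimate on the disc of radius $n^{-5}$ about $y$ gives the bound for every $d$. $\square$

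*Proof of Proposition 3.2 (b).* We use a quantitative form of de la Vallée Poussin's alternation argument. Write $v=P/q$ with real polynomials of degree at most $2n-2$. Choose $y_j\in J_j$ with $q(\pm y_j)\ne0$, and put $t_j:=y_j^2$. The even part of $v$ is $v_e(y)=\tilde P(y^2)/\tilde q(y^2)$, where

$$
\tilde q(y^2)=q(y)q(-y),\qquad\tilde P(y^2)=\tfrac12\big(P(y)q(-y)+P(-y)q(y)\big).
$$

Both $\tilde P$ and $\tilde q$ have degree at most $2n-2$, and $\tilde q(-a_k^2)=|q(ia_k)|^2$.

The divided difference $u\mapsto\sum_ju(t_j)/\omega'(t_j)$ annihilates polynomials of degree at most $2n-2$ and maps $1/(t+b)$ to $-1/\omega(-b)$. It therefore maps $\tilde q(t)/(t+b)$ to $-\tilde q(-b)/\omega(-b)$. Applying it term by term to $\tilde qF-\tilde P$ gives

$$
-\sum_{j=1}^{2n}\big(F(t_j)-v_e(y_j)\big)\frac{q(y_j)q(-y_j)}{\omega'(t_j)}=\sum_{k=0}^\infty\frac{m_k|q(ia_k)|^2}{\omega(-a_k^2)}=:S\in(0,\infty).\tag{3.7}
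$$

We now bound $q$ in terms of $S$. Let $\Omega(z):=\Pi(z^2)$, which has the $2n$ simple zeros $\pm is_l$. We have

$$
\frac{\omega(-s_l^2)}{|\Omega'(\pm is_l)|^2}=n^{-8}Z(is_l)\le n^C
$$

by (3.5), and $1/m_{k_l}\le n^3$. Every term of $S$ is non-negative, so $|q(\pm is_l)|\le n^C\sqrt S\,|\Omega'(\pm is_l)|$. Lagrange interpolation of $q$ at the zeros of $\Omega$, all at distance at least $\delta$ from $\mathbb R$, yields

$$
|q(y)|\le n^C\sqrt S\,\Omega(y),\qquad y\in\mathbb R.
$$

By the separation of the nodes and (3.5),

$$
\frac{\Omega(y_j)^2}{|\omega'(t_j)|}=\frac{2n^{-4}y_j}{Z(y_j)}\le n^C\rho^{-n}e^{-\kappa y_j}.
$$

Substitute the last two estimates into (3.7) and divide by $S$. We get

$$
\sum_{j=1}^{2n}|F(y_j^2)-v_e(y_j)|\,e^{-\kappa y_j}\ge n^{-C}\rho^n.
$$

This holds for almost every $(y_1,\dots,y_{2n})\in J_1\times\dots\times J_{2n}$. Average over this product. The $J_j$ are disjoint subintervals of $[n^{-2},nR]$ of length at least $n^{-2}$, so

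$$
\int_{n^{-2}}^{nR}|F(y^2)-v_e(y)|\,e^{-\kappa y}\,dy\ge n^{-C}\rho^n.
$$

The claim follows from $2|F(y^2)-v_e(y)|\le|F(y^2)-v(y)|+|F(y^2)-v(-y)|$. $\square$

### 3.3 A Simple Unbiased Estimator

The constants in Theorem 3.1 are not explicit, but (2.4) gives a computable bound for each $n$. It also allows the bias to be removed by randomization, in the spirit of McLeish [9] and Rhee and Glynn [12]. Define

$$
D_n(t):=\big(F(0)-r_n(0)\big)\frac{\prod_{j}(1-t/y_j^2)}{\prod_{l}(1+t/b_l)^2},
$$

where $F_\alpha(0)=F_\mu(0)=\psi'(\delta)$ and $F_\delta(0)=-\psi''(\delta)/2$. Let $\xi$ be independent of $X$, with

$$
\mathbb P(\xi=k)=\frac{m_kQ(-a_k^2)^2}{I(0)\,a_k^2\,\omega(-a_k^2)},\qquad k\ge0.
$$

**Corollary 3.7.** *Let $\Phi$ satisfy (2.2) and $n\ge2$. Then*

$$
|B_p(\Phi,W_p[r_n])|\le\mathbb E_\theta\big[|\Phi(X)g_p(Y)D_n(Y^2)|\big],
$$

*and*

$$
\Phi(X)\Big(W_p[r_n](Y)+g_p(Y)D_n(Y^2)\frac{a_\xi^2}{Y^2+a_\xi^2}\Big)
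$$

*is an unbiased estimator of $\partial_p\mathbb E_\theta[\Phi(X)]$. If $\Phi^2$ also satisfies (2.2), its variance exceeds that of the exact likelihood ratio estimator by at most $\frac14\mathbb E_\theta[\Phi(X)^2g_p(Y)^2D_n(Y^2)^2]$, which tends to zero geometrically in $n$.*

*Proof.* By (2.4) at $t$ and at $0$,

$$
F(t)-r_n(t)=D_n(t)\frac{I(t)}{I(0)}=D_n(t)\,\mathbb E\Big[\frac{a_\xi^2}{t+a_\xi^2}\Big].
$$

The random variable in brackets lies in $[\delta^2/(t+\delta^2),1]$, so its variance is at most $1/4$. Conditioning on $X$ gives the bias bound, the unbiasedness and the variance bound.

The same identity and Proposition 3.2 (a) give $|D_n(y^2)|\le n^C(1+y^2)M_n(y)$. Finally, $M_n(y)^2\le\rho^{cn}e^{c\kappa|y|}$ for every $c\in(0,2]$. Taking $c$ small proves the geometric decay. $\square$

The index $\xi$ can be generated by acceptance-rejection sampling. For $U$ uniform on $(0,1)$, the proposal $\lfloor\delta(1/U-1)\rfloor$ has probabilities $\delta/(a_ka_{k+1})$. The ratio of target to proposal is bounded in $k$, because $Q^2$ and $\omega$ have the same degree. For each fixed $n$, the weight is thus computed by arithmetic operations and rounding in finite expected time.

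## 4 Numerical Illustrations

The table evaluates (1.1); these are asymptotic rates, and no simulation is involved. The last two rows use the parameters of [7, Section 4], where $\beta=-1.494$ and the log-price has $\alpha=0.3977$.

| Payoff class | $(\kappa_+,\kappa_-)$ | $\rho$ | Rate is optimal for |
|---|---|---|---|
| Bounded, $\beta=0$ | $(\pi,\pi)$ | $0.0074$ | $\mathcal E_n$ and $\mathcal E_n^*$ |
| Bounded, $\beta=-1.494$ | $(4.636,\,1.648)$ | $0.019$ | $\mathcal E_n$ |
| Call-type envelope, $\beta=-1.494$ | $(4.238,\,4.238)$ | $0.0043$ | $\mathcal E_n$ and $\mathcal E_n^*$ |

In the last row, $\eta_+=\alpha$. A call payoff vanishes on the left tail, so $\eta_-$ may be chosen to make the two rates equal.

By Theorem 3.1 (ii), a worst-case bias of $\epsilon$ is reached with

$$
n=\frac{\ln(1/\epsilon)}{\gamma}+O\big(\ln\ln(1/\epsilon)\big)
$$

terms, and no rational replacement of the series lowers the leading constant. By Remark 3.4, the truncation of [7] needs on the order of $\epsilon^{-1/2}$ terms.

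## References

[1] Beckermann, B., Bisch, J., Luce, R. (2022) On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices, *Numerical Algorithms*, **91**, 109–144. arXiv:2106.05098.

[2] Beckermann, B., Gryson, A. (2010) Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method, *Constructive Approximation*, **32**, 393–428.

[3] Dragnev, P.D., Saff, E.B. (1997) Constrained energy problems with applications to orthogonal polynomials of a discrete variable, *Journal d'Analyse Mathématique*, **72**, 223–259.

[4] Gonchar, A.A. (1978) On the speed of rational approximation of some analytic functions, *Mathematics of the USSR-Sbornik*, **34**(2) 131–145.

[5] Gonchar, A.A., López Lagomasino, G. (1978) On Markov's theorem for multipoint Padé approximants, *Mathematics of the USSR-Sbornik*, **34**(4) 449–459.

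[6] Gonchar, A.A., Rakhmanov, E.A. (1989) Equilibrium distributions and degree of rational approximation of analytic functions, *Mathematics of the USSR-Sbornik*, **62**(2) 305–348.

[7] Kawai, R., Likelihood ratio gradient estimation for Meixner distribution and Lévy processes, *Computational Statistics*, doi:10.1007/s00180-011-0288-7.

[8] Lin, L., Lu, J., Ying, L., E, W. (2009) Pole-based approximation of the Fermi-Dirac function, *Chinese Annals of Mathematics, Series B*, **30**, 729–742.

[9] McLeish, D. (2011) A general method for debiasing a Monte Carlo estimator, *Monte Carlo Methods and Applications*, **17**(4) 301–315.

[10] Moussa, J.E. (2016) Minimax rational approximation of the Fermi-Dirac distribution, *Journal of Chemical Physics*, **145**, 164108. arXiv:1605.03085.

[11] Rakhmanov, E.A. (1996) Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, *Sbornik: Mathematics*, **187**(8) 1213–1228.

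[12] Rhee, C.-H., Glynn, P.W. (2015) Unbiased estimation with square root convergence for SDE models, *Operations Research*, **63**(5) 1026–1043.

[13] Spouge, J.L. (1994) Computation of the gamma, digamma, and trigamma functions, *SIAM Journal on Numerical Analysis*, **31**(3) 931–944.
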